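# M.I.P. OF NEWTON'S METHOD IN THE PLANE: THE BALL OF CONVERGENCE FOR CONFORMALLY INVARIANT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the radius, in the norm of the Gram matrix, of the ball of convergence of Newton's method for Galerkin discretizations of nonlinear conformally invariant variational problems in the plane. We assume linear elements on quasi-uniform meshes of a convex polygon, smooth coefficients satisfying global bounds, and a simple solution in $W^{1,p}$, $p>2$. The radius has the exact order $|\log h|^{-\theta}$, where $\theta\in\{0,\frac14,\frac13,\frac12\}$ is read off the coefficients. For the prescribed mean curvature equation $\Delta u=2k(u)\,u_x\times u_y$ with non-affine $k$, it is asymptotic to
$$\sqrt{2\pi}\,\Big(\frac{6}{\sup\|D^2k\|\;|\log h|}\Big)^{1/3},$$
whatever the solution, the polygon and the meshes. The mesh independence principle (M.I.P.) holds on a logarithmically narrowed neighbourhood of the solution, and the exponent of the logarithm is optimal.

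Key words: Newton's method, mesh independence, radius of convergence, Wente's inequality, isoperimetric inequality.

AMS (MOS): 65J15, 65N30, 35J50, 53A10

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon, let $|\cdot|_q$ denote the norm of $L^q(\Omega)$, and let $H=H_0^1(\Omega;\mathbb R^m)$, with norm $\|v\|=|\nabla v|_2$ and inner product $(\cdot,\cdot)$. Consider the Euler equation
$$F(u)=0,\qquad u\in u_D+H,\tag{1.1}$$
of the functional
$$E(u)=\int_\Omega \tfrac12\,g(u)[\nabla u,\nabla u]+\omega(u)[u_x,u_y]-f\cdot u .\tag{1.2}$$
Here $g$ is a metric and $\omega$ a 2-form on $\mathbb R^m$, $f\in L^2$, and $g[\nabla u,\nabla v]=g[u_x,v_x]+g[u_y,v_y]$. For $f=0$ these are the conformally invariant integrals classified by Grüter [11]. They describe harmonic maps and surfaces of prescribed mean curvature.

Put $K=d\omega$. The first variation of the $\omega$-term is $\int K(u)[v,u_x,u_y]$, and $F'(u)$ is the symmetric form
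$$\begin{aligned}\langle F'(u)w,v\rangle=\int_\Omega\;& g[\nabla w,\nabla v]+\partial_wg[\nabla u,\nabla v]+\partial_vg[\nabla u,\nabla w]+\tfrac12\partial_v\partial_wg[\nabla u,\nabla u]\\ &+K[v,w_x,u_y]+K[v,u_x,w_y]+\partial_wK[v,u_x,u_y],\end{aligned}\tag{1.3}$$
with all coefficients evaluated at $u$. The following standing hypotheses (S.H.) are in force throughout.

* $g$ and $\omega$ are smooth. The metric $g$ is uniformly positive definite and is bounded together with its first three derivatives, and $DK$, $D^2K$ are bounded. We exclude the linear case, in which $g$ is constant and $K=0$.
* $u_D$ and a solution $u^*$ of (1.1) belong to $W^{1,p_0}$ for some $p_0>2$. The solution is simple, that is, $F'(u^*)$ is injective on $H$.
* $S_h\subset H$ is the space of continuous piecewise linear functions on a mesh of size $h$ from a quasi-uniform family.

Let $P_h$ be the orthogonal projection of $H$ onto $S_h$, extended by $P_h(u_D+v)=u_D+P_hv$. For small $h$ the Galerkin equations have a solution $\xi_h^*\in u_D+S_h$ near $u^*$ (Lemma 1). Their Newton sequence $\xi_h^j\in u_D+S_h$ is given by
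$$\langle F'(\xi_h^j)(\xi_h^{j+1}-\xi_h^j)+F(\xi_h^j),v\rangle=0,\qquad v\in S_h .\tag{1.4}$$
We call it defined if all the Galerkin matrices in (1.4) are nonsingular. Let $r_h$ be the supremum of those $r$ for which it is defined and converges to $\xi_h^*$ whenever $\|\xi_h^0-\xi_h^*\|<r$.

The M.I.P. of Allgower, Böhmer, Potra and Rheinboldt [2] starts from a ball of convergence that does not shrink with $h$. Adam [1] formulated it for Galerkin schemes in a Hilbert space, where the natural distance between coefficient vectors is that of the Gram matrix. The example in [1] is $u''=f(x,u,u')$ in $H_0^1(0,1)$, and the paper ends by suggesting an extension to several dimensions. We ask how large the ball really is in the first case where $H^1_0$ contains unbounded functions.

The answer depends on the following exponent.

| $g$ | $K$ | $\theta$ |
|---|---|---|
| constant | constant, nonzero | $0$ |
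| constant | affine, not constant | $1/4$ |
| constant | not affine | $1/3$ |
| not constant | arbitrary | $1/2$ |

With $L=\log(1/h)$, we prove that $r_h\asymp L^{-\theta}$ (Theorem 2). Theorem 1 gives a set of starting points on which M.I.P. still holds. Theorem 3 computes $\lim L^{1/3}r_h$ for non-affine prescribed mean curvature.

The theories in [1], [2], [8] and [18] assume a Lipschitz condition on the derivative, with a constant independent of $h$. For (1.1) such a condition is available in $W^{1,p}$, $p>2$, a setting familiar from [14]. Through the inverse inequality it gives only $r_h\ge ch^{1-2/p}$. Sufficient conditions for quadratic convergence in other quasilinear problems are given in [7] and [10], and finite elements for prescribed mean curvature are analysed in [9]. The bound $r_h\ge cL^{-1/2}$ follows routinely from the discrete Sobolev inequality, and we claim no novelty for it. To our knowledge the exponents $\frac14$ and $\frac13$, the matching upper bounds and the exact constant are new.

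We use standard interpolation, inverse and duality estimates [4], with $I_h$ the nodal interpolant, and three further facts.

*Wente's inequality* ([19], [5]). Let $\{b,c\}=b_xc_y-b_yc_x$ for scalar $b,c\in H_0^1$. The solution $\psi\in H_0^1$ of $-\Delta\psi=\{b,c\}$ satisfies
$$\|\psi\|+|\psi|_\infty\le C\|b\|\,\|c\|.\tag{1.5}$$
Hence, for bounded $a\in H_0^1$,
$$\Big|\int a\{b,c\}\Big|\le C\|a\|\,\|b\|\,\|c\|.\tag{1.6}$$
The last integral is alternating in $a,b,c\in H_0^1\cap L^\infty$.

*Trudinger's inequality* ([17]). For $v\in H_0^1$, the set $\{|v|>t\|v\|\}$ has measure at most $Ce^{-ct^2}$.

*Estimates in $W^{1,p}$.* For $2\le p\le3$, the Laplacian is an isomorphism $W_0^{1,p}\to W^{-1,p}$ [12], and the $P_h$ are uniformly bounded on $W_0^{1,p}$ [15].

Let $2<p\le\min(p_0,3)$; its value is fixed in Lemma 1. Give $W=W_0^{1,p}(\Omega;\mathbb R^m)$ the norm
$$|||v|||=|\Omega|^{1/2-1/p}|\nabla v|_p\ge\|v\|.$$
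Let $\|\cdot\|_*$ and $|||\cdot|||_*$ be the norms of $H^{-1}$ and $W^{-1,p}=(W_0^{1,p'})^*$. We have $W\subset L^\infty$, $H\subset L^q$ for $q<\infty$, and
$$W_0^{1,p'}\subset L^{\bar p},\qquad \frac1{\bar p}+\frac12+\frac1p=1 .\tag{1.7}$$

**REMARK 1.** By these embeddings and Hölder's inequality, $F:u_D+W\to W^{-1,p}$ is of class $C^1$. The map $u\mapsto F'(u)$ is Lipschitz on bounded subsets of $u_D+W$, with values both in $\mathcal L(W,W^{-1,p})$ and in $\mathcal L(H,H^{-1})$. The first term of (1.3) is coercive on $H$. By Rellich's theorem, the other terms are compact operators for both pairs of spaces.

## 2. M.I.P. on a logarithmic neighbourhood

We include the undiscretized problem as the case $h=0$, with $S_0=W$ and $\xi_0^*=u^*$. For a functional $\Phi$, we denote by $F_h'(u)^{-1}\Phi$ the solution $w\in S_h$ of $\langle F'(u)w,v\rangle=\langle\Phi,v\rangle$, $v\in S_h$.

**LEMMA 1.** *There are $p>2$, $h_0>0$ and $\sigma$ with the following properties. For $0<h\le h_0$ the Galerkin equations have exactly one solution $\xi_h^*$ in a fixed $W$-ball about $u^*$, and $|||\xi_h^*-u^*|||\to0$. For $0\le h\le h_0$,*
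$$\|F_h'(\xi_h^*)^{-1}\Phi\|\le\sigma\|\Phi\|_*,\qquad |||F_h'(\xi_h^*)^{-1}\Phi|||\le\sigma|||\Phi|||_* .\tag{2.1}$$

Proof. Write $F'(u^*)=A+B$, where $A$ is the first term of (1.3). We treat $A$ by the argument of Meyers [13]; see also [4].

Let $\Pi_h$ be the $L^2$-orthogonal projection onto $\nabla S_h$ (onto $\nabla H$ if $h=0$). These projections are uniformly bounded in $L^3$, by [12] and [15]. By interpolation, their $L^p$-norms tend to $1$ as $p\downarrow2$, uniformly in $h$. For $\Phi=-\operatorname{div}\Psi$, the Galerkin equation for $A$ reads
$$\nabla w=\Pi_h\big[(I-\tau g(u^*))\nabla w+\tau\Psi\big].$$
Fix $\tau>0$ with $\sup\|I-\tau g\|<1$. For $p$ near $2$ the right side is a contraction in $L^p$, uniformly in $h$.

The solution operators $A_h^{-1}$ are therefore uniformly bounded, and converge strongly to $A^{-1}$, for both pairs of spaces. Since $B$ is compact, $A_h^{-1}B\to A^{-1}B$ in norm, on $H$ and on $W$. The operator $I+A^{-1}B$ is injective, hence invertible, on both spaces. This gives uniform bounds for $F_h'(u^*)^{-1}=(I+A_h^{-1}B)^{-1}A_h^{-1}$.

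Finally, $P_hu^*\to u^*$ in $W^{1,p}$. Remark 1 and the Kantorovich theorem at $P_hu^*$ give $\xi_h^*$, and (2.1) follows by perturbation. ∎

For $0<\delta\le1$ put
$$\ell=1+\log(1/\delta),\quad\lambda=\sqrt\ell,\quad N(w)=\|w\|+\delta|||w|||,\quad N^*(\Phi)=\|\Phi\|_*+\delta|||\Phi|||_* .$$
The constants below do not depend on $\delta$ or $h$. The first assertion of the next lemma is a form of the inequality of Brezis and Wainger [6].

**LEMMA 2.** *For $w\in W$ we have $|w|_\infty\le C\lambda N(w)$. Every $v\in H$ is a sum $v_1+v_2$ with*
$$\|v_1\|\le\|v\|,\qquad |v_1|_\infty\le C\lambda\|v\|,\qquad|\nabla v_2|_{p'}\le C\delta\|v\|.$$

Proof. It suffices to treat scalar functions. Let $v_1$ be the truncation of $v$ at $\pm M\lambda\|v\|$. By Trudinger's inequality, $\nabla v_2$ vanishes outside a set of measure at most $C\delta^{cM^2}$. For large fixed $M$, Hölder's inequality gives the bound for $|\nabla v_2|_{p'}$. If $v\in W$ and $q\in(2,p)$ is fixed, it also gives $|v_2|_\infty\le C|\nabla v_2|_q\le C\delta|||v|||$. ∎

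From now on $z=\xi_h^*$, which is bounded in $W^{1,p}$, and
$$\Theta(e)=F'(z+e)-F'(z).$$
Let $\epsilon_0,\epsilon_1,\epsilon_2$ be $0$ if $Dg$, $DK$, $D^2K$, respectively, vanish identically, and $1$ otherwise.

**LEMMA 3.** *Let $e,w\in W$, $r=N(e)\le1$ and $N(w)\le1$. Then*
$$N^*(\Theta(e)w)\le C\big(r+\epsilon_0(\lambda r+\lambda^2r^2)+\epsilon_1\lambda r^2+\epsilon_2\lambda^2r^3\big).\tag{2.2}$$
*In particular, for all $w\in W$,*
$$N^*(\Theta(e)w)\le C_2\,\ell^\theta N(e)N(w)\qquad\text{if }\ \ell^\theta N(e)\le1 .\tag{2.3}$$

Proof. By Lemma 2, $|e|_\infty\le C\lambda r$ and $|w|_\infty\le C\lambda$. By the same lemma it is enough to bound $\langle\Theta(e)w,v\rangle$ for two classes of test functions:

(A) $\|v\|\le1$ and $|v|_\infty\le\lambda$;

(B) $|\nabla v|_{p'}\le\delta$, so that $|v|_{\bar p}\le C\delta$.

Put $u=z+e$ and substitute $\nabla u=\nabla z+\nabla e$ in (1.3).

*Terms containing $\nabla z$.* Their integrands are bounded by a constant times
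$$|e||\nabla z|\big(|w||\nabla v|+|v||\nabla w|\big)+|v||w||\nabla z|\big(|e||\nabla z|+|\nabla e|\big).\tag{2.4}$$
In case (A) the integral is at most $Cr$, because $\nabla z\in L^p$ and $H\subset L^q$ for every finite $q$. In case (B) we take the undifferentiated factors $e,w$ in $L^\infty$ and use (1.7). The result is at most $C\delta\lambda^2r\le Cr$.

*The remaining terms containing $g$.* They vanish if $\epsilon_0=0$. Otherwise their integrands are bounded by a constant times
$$|e||\nabla w||\nabla v|+|w||\nabla e||\nabla v|+|v||\nabla e||\nabla w|+|v||w||\nabla e|^2 .$$
In case (A) the integral is at most $C(\lambda r+\lambda^2r^2)$. In case (B) it is at most $C\lambda r$, by (1.7) and the inequalities $\delta|||w|||\le1$, $\delta|||e|||\le r$.

*The remaining terms containing $K$.* Since $K$ is alternating, they are
$$T_1=\int K_{ijl}(u)v^i\{w^j,e^l\},\qquad T_2=\frac12\int\partial_nK_{ijl}(u)\,w^nv^i\{e^j,e^l\},\tag{2.5}$$
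with summation over repeated indices. We have $|K(u)|_\infty\le C(1+\epsilon_1\lambda r)$. In case (B), (1.7) gives $|T_1|+|T_2|\le C(r+\epsilon_1\lambda r^2)$.

In case (A) we have $|v\nabla z|_2+|wv\nabla z|_2\le C$, so the product rule gives
$$\|K(u)v\|\le C(1+\epsilon_1\lambda r),\qquad\|DK(u)wv\|\le C\big(\epsilon_1\lambda+\epsilon_2(1+\lambda^2r)\big).\tag{2.6}$$
By (1.6), $|T_1|$ is at most $Cr$ times the first bound, and $|T_2|$ is at most $Cr^2$ times the second. This proves (2.2).

In each row of the table, every term present in (2.2) is at most $\ell^\theta r$ when $\ell^\theta r\le1$. This proves (2.3). ∎

Define on $W$ the continuous function
$$[e]=\|e\|\Big(1+\log\frac{|||e|||}{\|e\|}\Big)^{\theta},\qquad[0]=0.\tag{2.7}$$
It is homogeneous of degree one and nondecreasing in each of the two norms.

**THEOREM 1** (M.I.P.). *Under (S.H.) there are constants $c_1,C_1>0$, with $C_1c_1\le\frac12$, such that the following holds.*

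*(a) Let $0\le h\le h_0$, $e^0\in S_h$ and $[e^0]<c_1$. Then the Newton sequence starting at $\xi_h^*+e^0$ is defined and converges to $\xi_h^*$. Its errors satisfy*
$$\|e^{j+1}\|\le C_1[e^j]\,\|e^j\|,\qquad|||e^{j+1}|||\le C_1[e^j]\,|||e^j|||,\qquad[e^{j+1}]\le C_1[e^j]^2 .\tag{2.8}$$

*(b) Let $u^0\in u_D+W$ and $[u^0-u^*]<c_1$. Let $u^j$ be the Newton sequence of (1.1), and let $\xi_h^j$ be the sequence (1.4) starting at $P_hu^0$. Then $\sup_j|||\xi_h^j-u^j|||\to0$ as $h\to0$. For every $\varepsilon>0$ there is $\tilde h=\tilde h(u^0,\varepsilon)$ such that, for $h<\tilde h$,*
$$\big|\min\{j:\|u^j-u^*\|<\varepsilon\}-\min\{j:\|\xi_h^j-\xi_h^*\|<\varepsilon\}\big|\le1 .\tag{2.9}$$

Proof. Put $C_1=12\sigma C_2$ and $c_1=\min(\frac12,\frac1{2C_1})$. Suppose that $e\in S_h$ and $\ell^\theta N(e)\le2c_1$. By (2.1) and (2.3), $F_h'(z+e)^{-1}$ exists and
$$N\big(F_h'(z+e)^{-1}\Phi\big)\le2\sigma N^*(\Phi).\tag{2.10}$$
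The error after one step is
$$e^+=F_h'(z+e)^{-1}\int_0^1\big(\Theta(e)-\Theta(\tau e)\big)e\,d\tau ,\tag{2.11}$$
so $N(e^+)\le3\sigma C_2\ell^\theta N(e)^2$.

For $e\ne0$ choose $\delta=\|e\|/|||e|||$. Then $N(e)=2\|e\|$ and $\ell^\theta N(e)=2[e]$, and we obtain $N(e^+)\le C_1[e]\|e\|$. This contains the first two inequalities in (2.8). The third follows from them by monotonicity and homogeneity of (2.7). Induction proves (a).

In (b), part (a) applies to $\xi_h^0=P_hu^0$ for small $h$, because $P_hu^0-\xi_h^*\to u^0-u^*$ in $W$. Suppose that $\xi_h^j\to u^j$ in $W^{1,p}$, and put $d=u^{j+1}-u^j$. Then
$$\xi_h^{j+1}-\xi_h^j-P_hd=-F_h'(\xi_h^j)^{-1}\big(F(\xi_h^j)+F'(\xi_h^j)P_hd\big).$$
The functional in parentheses tends to zero in $W^{-1,p}$. For small $h$, (2.10) applies with the fixed $\delta$ belonging to $u^j-u^*$ (take $\delta=1$ if $u^j=u^*$). Hence $\xi_h^{j+1}\to u^{j+1}$. The convergence is uniform in $j$, since by (2.8) all errors are at least halved at each step.

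Let $n$ be the first minimum in (2.9). Then $\|u^n-u^*\|<\varepsilon$, and $\|u^j-u^*\|\ge2\varepsilon$ for $j\le n-2$. So for small $h$ the second minimum is $n-1$ or $n$. ∎

**REMARK 2.** Boundedness of the Newton sequence in a stronger norm is a hypothesis in [1]. For the present space $W$ it is a consequence of (2.8).

## 3. The ball of convergence for matrix representations

Let $G_h$ be the Gram matrix of a basis of $S_h$. If $\tilde e$ is the coefficient vector of $e\in S_h$, then $\tilde e^{\,T}G_h\tilde e=\|e\|^2$. Thus $r_h$ is the radius of convergence of the matrix iteration in the Gram norm of [1], for any basis.

We bound $r_h$ from above by finding a nearby singular Galerkin matrix. The underlying fact is that in the plane an arbitrarily weak potential well has a bound state [16]. Our well is produced by a small bubble, placed on top of a logarithmic cut-off function.

Fix $x_0\in\Omega$, $\alpha\in(0,1)$, a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\alpha]$ and to $1$ on $[1,\infty)$, and a smooth $\mathbb R^m$-valued $\phi$ with compact support in the unit disc. For $h>0$ let $\rho=h^{1-\alpha}$. For $h=0$ let $\rho$ be any small number. In this section $\ell=\log(1/\rho)$. Put
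$$\chi(x)=\zeta\Big(\frac1\ell\log\frac1{|x-x_0|}\Big),\qquad\phi_\rho(x)=\phi\Big(\frac{x-x_0}\rho\Big).$$
Then $\chi=1$ for $|x-x_0|\le\rho$, $\chi=0$ for $|x-x_0|\ge\rho^\alpha$, and
$$\|\chi\|^2=\frac{2\pi}\ell\int\zeta'^2,\qquad\|\phi_\rho\|=\|\phi\|.\tag{3.1}$$
With $z_0=z(x_0)$, parameters $s\in\mathbb R^m$ and $t>0$, and a fixed $b\in\mathbb R^m$, we take
$$e=(s-z_0)\chi+t\phi_\rho,\qquad w=b\chi\quad\text{or}\quad w=\phi_\rho .\tag{3.2}$$
Let $Q(u,w)$ be the integral (1.3) with $v=w$.

**LEMMA 4.** *Suppose that $|s|+t\le\ell$ and $Q(z_0+e,w)\le-c/\ell$, with a fixed $c>0$. Then for small $h>0$ the Galerkin matrix at $\xi_h^*+\tau I_he$ is singular for some $\tau\in(0,1)$, and*
$$r_h\le\|e\|+o(1/\ell).$$
*For $h=0$ and small $\rho$, $F'(u^*+\tau e)$ has a nonzero kernel in $H$ for some $\tau\in(0,1)$.*

Proof. Let $D$ be the disc of radius $2\rho^\alpha$ about $x_0$. It contains the supports of $e$, $w$ and their interpolants. Put $|v|_D=\|\nabla v\|_{L^2(D)}+\|v\|_{L^\infty(D)}$.

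If $w,w'$ are supported in $D$, and $u,u',w,w'$ have $|\cdot|_D$ at most $M\ge1$, then (1.3) gives
$$|Q(u,w)-Q(u',w')|\le CM^4\big(|u-u'|_D+|w-w'|_D\big).$$
By the inequalities of Morrey and Hölder, $|z-z_0|_D\le C\rho^{\alpha(1-2/p)}$. Moreover,
$$|e-I_he|_D+|w-I_hw|_D\le Ch\big(|D^2e|_2+|D^2w|_2\big)\le C\ell h/\rho=C\ell h^\alpha .$$
Taking $M=C\ell$, we find
$$Q(z+I_he,I_hw)=Q(z_0+e,w)+o(1/\ell)<0 .$$

The operator $F'(u^*)$ is symmetric, invertible and a compact perturbation of a coercive operator. It therefore has a finite Morse index $\mu$, and it is coercive on a subspace of codimension $\mu$. Since $F'(z)\to F'(u^*)$ in norm, the Galerkin matrix at $z$ has at most $\mu$ negative eigenvalues.

The space $C_c^\infty(\Omega\setminus\{x_0\})$ is dense in $H$. It thus contains a $\mu$-dimensional subspace $Y$ on which $F'(u^*)$ is negative definite. For small $h$ the functions in $I_hY$ vanish on $D$, and $F'(z)$ is negative definite on $I_hY$. Hence $F'(z+I_he)$ is negative definite on the $(\mu+1)$-dimensional space $I_hY\oplus\mathbb R\,I_hw$. An eigenvalue of the symmetric Galerkin matrix must therefore vanish on the segment from $z$ to $z+I_he$.

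For $h=0$ omit the interpolation. The Morse index is constant along a norm-continuous path of invertible symmetric operators, so some $F'(u^*+\tau e)$ is not invertible. By Remark 1 it has a kernel. ∎

**THEOREM 2** (Order of the radius). *Under (S.H.) there are $c,C>0$ such that, for small $h$,*
$$c\,L^{-\theta}\le r_h\le C\,L^{-\theta}.\tag{3.3}$$
*The exponent in (2.7) cannot be replaced by any $\theta'\in[0,\theta)$: there are $e\in C_c^\infty$ for which the modified $[e]$ is arbitrarily small and $F'(u^*+e)$ has a nonzero kernel.*

Proof. On $S_h$ we have $|||e|||\le Ch^{-1}\|e\|$, hence $[e]\le CL^\theta\|e\|$. The lower bound follows from Theorem 1(a).

For the upper bound, note first that every constant 3-form $\Xi\ne0$ admits a $\phi$ with
$$\int\Xi[\phi,\phi_x,\phi_y]<0 .\tag{3.4}$$
Indeed, choose vectors with $\Xi[a_1,a_2,a_3]=1$. For $\phi=\sum\phi^ia_i$ the integral equals $3\int\phi^1\{\phi^2,\phi^3\}$. Take $\int\phi^1<0$, and $\phi^2=x$, $\phi^3=y$ near the support of $\phi^1$.

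In each case below, $t=M\ell^{-\theta}$ with a large fixed $M$.

*Case $\theta=\frac12$.* For some vector $\eta$, the function $g(\cdot)[\eta,\eta]$ is bounded and not constant on $\mathbb R^m$, so it is not convex. Choose $s,b$ with $\partial_b^2g(s)[\eta,\eta]<0$. Take $w=b\chi$ and $\phi=\eta\phi^0$, with a scalar $\phi^0\neq0$.

The region $|x-x_0|>\rho$ contributes at most $C/\ell$ to $Q(z_0+e,w)$, with $C$ independent of $M$. In the inner disc, $w$ is constant and $\phi_x$ is parallel to $\phi_y$. That disc contributes
$$\frac{t^2}2\int\partial_b^2g(s+t\phi)[\eta,\eta]\,|\nabla\phi^0|^2\le-cM^2/\ell .$$

*Case $\theta=\frac13$.* Choose $s,b$ with $\Xi=\partial_b^2K(s)\ne0$. Take $\phi$ as in (3.4) and $w=b\chi$. Outside the inner disc the $K$-terms vanish, since each has two parallel arguments.

The inner disc contributes the integral of the pull-back, by $s+t\phi$, of the 2-form $\beta=\partial_bK[b,\cdot,\cdot]$. Since $dK=0$, Cartan's formula gives $d\beta=\partial_b^2K$. The derivative of this integral with respect to $t$ is therefore $t^2\int\partial_b^2K(s+t\phi)[\phi,\phi_x,\phi_y]$. Consequently,
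$$Q(z_0+e,w)=g[b,b]\,\|\chi\|^2+\frac{t^3}3\int\Xi[\phi,\phi_x,\phi_y]+o(t^3).\tag{3.5}$$
This is at most $(C-cM^3)/\ell$.

*Case $\theta=\frac14$.* Choose $b$ with $\Xi=\partial_bK\ne0$. Take $\phi$ as in (3.4), $s=\ell^{1/4}b$ and $w=\phi_\rho$. Then $tK(s+t\phi)\to M\Xi$ uniformly, and
$$Q(z_0+e,w)=\int g[\nabla\phi,\nabla\phi]+2M\int\Xi[\phi,\phi_x,\phi_y]+o(1).\tag{3.6}$$

*Case $\theta=0$.* Take $\Xi=K$, $\phi$ as in (3.4), $s=z_0$ and $w=\phi_\rho$. Again (3.6) holds.

In all four cases Lemma 4 applies when $M$ is large. By (3.1),
$$\|e\|\le C(1+|s|)\ell^{-1/2}+Ct\le C\ell^{-\theta}.$$
Since $\ell=(1-\alpha)L$, this proves (3.3).

Finally let $h=0$. We have $\|e\|\ge t\|\phi\|$ and $|||e|||\le C\ell/\rho$. So the modified $[\tau e]$ is at most $C\ell^{\theta'-\theta}$, which tends to zero. ∎

**REMARK 3.** Within the class (1.2), a ball of fixed radius in the Gram norm, as in [1], exists exactly when $g$ and $K$ are constant. The upper bounds come from singular starting points. We make no assertion about the measure of the set of starting points that fail.

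## 4. An example: prescribed mean curvature

Let $m=3$, $g=I$, $f=0$ and $K(s)=2k(s)\det$. Then (1.1) is
$$\Delta u=2k(u)\,u_x\times u_y\ \text{ in }\Omega,\qquad u=u_D\ \text{ on }\partial\Omega .\tag{4.1}$$
We assume (S.H.) and that $k$ is not affine, so that
$$0<\Lambda:=\sup\{|\partial_b^2k(s)|:\ s\in\mathbb R^3,\ |b|=1\}<\infty .$$

We shall use Almgren's isoperimetric theorem [3]: an integral 2-cycle of mass $A$ in a Euclidean space of any dimension bounds an integral 3-current of mass at most $A^{3/2}/(6\sqrt\pi)$.

**LEMMA 5.** *For $e,w\in W$ and $\kappa>0$,*
$$\Big|\int2(\nabla k(e)\cdot w)\det(w,e_x,e_y)\Big|\le\frac{(\|e\|^2+\kappa^2\|w\|^2)^{3/2}}{12\sqrt{2\pi}}\Big(2\Lambda|w|_\infty^2+\frac C\kappa|w|_\infty\Big).$$

Proof. By density we may take $e,w\in C_c^\infty$. The map $(e,\kappa w):\Omega\to\mathbb R^3\times\mathbb R^3$ defines a 2-cycle of mass at most $\frac12(\|e\|^2+\kappa^2\|w\|^2)$. It bounds a 3-current whose mass is at most the first factor on the right. After projection onto the convex hull of the cycle, this current lies in the set $\{(s,\eta):|\eta|\le\kappa|w|_\infty\}$.

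The integral on the left is the value of the cycle on the 2-form
$$\beta=2\kappa^{-2}(\nabla k(s)\cdot\eta)\det(\eta,\cdot,\cdot),$$
which acts on the $s$-components of vectors. Now $d\beta$ is the sum of $2\kappa^{-2}D^2k(s)[\eta,\eta]\,ds^1\wedge ds^2\wedge ds^3$ and of terms with coefficients at most $C\kappa^{-2}|\eta|$. On the above set its comass is at most the second factor. Stokes' formula finishes the proof. ∎

**THEOREM 3** (Exact radius). *For equation (4.1), under (S.H.) and with $k$ not affine,*
$$\lim_{h\to0}L^{1/3}r_h=R_*:=\sqrt{2\pi}\,(6/\Lambda)^{1/3}.\tag{4.2}$$

Proof. *Upper bound.* Put $V(\phi)=\frac13\int\det(\phi,\phi_x,\phi_y)$. The inverse stereographic projection has Dirichlet integral $8\pi$ and encloses the volume $4\pi/3$. Subtract its value at infinity, cut off far away, and rescale. This gives admissible $\phi$ with $\|\phi\|=1$ and $V(\phi)$ arbitrarily close to either of $\pm1/(12\sqrt{2\pi})$.

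For $|b|=1$ and $t=RL^{-1/3}$, formulas (3.1) and (3.5) give
$$L\,Q(z_0+e,b\chi)\to\frac{2\pi}{1-\alpha}\int\zeta'^2+2R^3\,\partial_b^2k(s)\,V(\phi).$$
By choosing $\alpha$ small, $\zeta$ nearly linear on $[\alpha,1]$, and suitable $s,b,\phi$, we bring this limit arbitrarily close to
$$2\pi-\frac{\Lambda R^3}{6\sqrt{2\pi}}=2\pi\big(1-(R/R_*)^3\big).$$
For $R>R_*$, Lemma 4 applies and gives $r_h\le(R+o(1))L^{-1/3}$.

*Lower bound.* Fix $0<R<R_*$ and put $r=RL^{-1/3}$. Take any sequence $h\to0$ and any $e=e_h\in S_h$ with $\|e\|\le r$. We show that for small $h$ the first two Newton steps from $z+e$ are defined and reduce the error to $o(r)$. Convergence then follows from Theorem 2.

*Step 1: preliminary estimates.* For $w\in S_h$,
$$|w|_\infty\le\big(\sqrt{L/2\pi}+C\big)\|w\| .\tag{4.3}$$
To see this, extend $w$ by zero. Its value at a point differs from its mean over the circle of radius $h$ about that point by at most $h|\nabla w|_\infty\le C\|w\|$. By radial integration and the Cauchy–Schwarz inequality, the mean is at most $\big(\frac1{2\pi}\log(\operatorname{diam}\Omega/h)\big)^{1/2}\|w\|$.

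Next apply the proof of Lemma 3 with $\delta=h$, noting that $r+\sqrt L\,r^2\to0$. Let $d,v,w\in S_h$ with $\|d\|=O(r)$ and $\|v\|,\|w\|\le1$. All terms except $T_2$ tend to zero, so that, uniformly,
$$\langle\Theta(d)w,v\rangle=T(d;w,v)+o(1),\qquad T(d;w,v)=\int a\cdot(d_x\times d_y).\tag{4.4}$$
Here $a=2(\nabla k(z+d)\cdot w)\,v$, and $\|a\|\le CLr$ by (2.6). In particular the forms $\Theta(d)$ are uniformly bounded on $S_h$.

Since $g$ is constant, $\langle\Theta(d)w,v\rangle$ does not involve $\nabla v$. Estimating (2.4) and (2.5) with $v$ in $L^\infty$ gives
$$|\langle\Theta(d)w,v\rangle|\le C(r+\sqrt L\,r^2)\|w\||v|_\infty=o(1)\|w\||v|_\infty .\tag{4.5}$$

We also need the following implication, for a bounded sequence $w_h\in S_h$, with both sides uniform in $v\in S_h$:
$$|\langle F'(z)w_h,v\rangle|\le o(1)(\|v\|+|v|_\infty)\quad\Longrightarrow\quad\langle F'(z)w_h,v\rangle=(w_h,v)+o(1)\|v\|.\tag{4.6}$$
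Testing with interpolants of fixed smooth functions shows that every weak limit of $w_h$ lies in the kernel of $F'(u^*)$. Thus $w_h\rightharpoonup0$. The lower order part of $F'(z)$ converges in norm to a compact operator, and (4.6) follows.

*Step 2: the sharp bound.* We claim that, uniformly for $w\in S_h$ with $\|w\|\le1$,
$$|T(e;w,w)|\le(R/R_*)^3+o(1).\tag{4.7}$$
We first remove $z$ from the coefficient. Put $\kappa=L^{-2/5}$, so that $\kappa=o(r)$. Let $\vartheta(t)=\min(1,(t-1)_+)$, and define
$$\hat e=e+\vartheta(\kappa|w|)\,z\in W,\qquad\hat a=2(\nabla k(\hat e)\cdot w)\,w .$$
Since $\vartheta(t)\le t$ for $t\geq 0$ and $|w\nabla z|_2\le C$, we have $\|\hat e-e\|\le C\kappa$. Also $\|\hat a\|\le CLr$.

Where $|w|\ge2/\kappa$ we have $\hat a=a$. Elsewhere,
$$|\nabla a|+|\nabla\hat a|\le C\big(\kappa^{-1}|\nabla w|+|w|^2|\nabla z|+\kappa^{-2}(|\nabla e|+|\nabla\hat e|)\big).$$
Hence $\|a-\hat a\|\le C\kappa^{-2}r$, and (1.6) gives
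$$\Big|T(e;w,w)-\int\hat a\cdot(\hat e_x\times\hat e_y)\Big|\le C(\kappa^{-2}r^3+Lr^2\kappa)=O(L^{-1/15}).$$
Apply Lemma 5 to $\hat e,w$. By (4.3) and $\sqrt L/\kappa=o(L)$, the absolute value of the last integral is at most
$$\frac{r^3}{12\sqrt{2\pi}}\cdot\frac{\Lambda L}\pi\,(1+o(1))=(R/R_*)^3+o(1).$$

*Step 3: the first Newton step.* For small $h$ the operators $F_h'(z+e)$ have inverses that are uniformly bounded from $H^{-1}$ to $H$. Otherwise, along a subsequence, there are unit vectors $w_h\in S_h$ with $\langle F'(z+e)w_h,v\rangle=o(1)\|v\|$ on $S_h$. By (4.5) they satisfy the hypothesis of (4.6). Taking $v=w_h$ and using (4.4), we get $1+T(e;w_h,w_h)\to0$. This contradicts (4.7).

By (2.11), the new error $d=e^+$ satisfies $\|d\|=O(r)$ and, on $S_h$,
$$F'(z)d=-\Theta(e)d+\int_0^1\big(\Theta(e)-\Theta(\tau e)\big)e\,d\tau .$$
By (4.5), the sequence $d/r$ satisfies the hypothesis of (4.6). Therefore
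$$|(d,v)|\le o(r)\,(\|v\|+|v|_\infty)\tag{4.8}$$
for $v\in S_h$.

The same bound holds for all $v\in H\cap L^\infty$, because $(d,v)=(d,P_hv)$ and $|P_hv|_\infty\le C(\|v\|+|v|_\infty)$. For the latter inequality, let $J_h$ be the Clément interpolant. Then $|J_hv|_\infty\le C|v|_\infty$, while the inverse and duality estimates give
$$|P_hv-J_hv|_\infty\le Ch^{-1}|P_hv-J_hv|_2\le C\|v\|.$$

*Step 4: the second Newton step.* Although $\|d\|$ need not be $o(r)$, estimate (4.8) makes the critical term small at $d$. Let $0\le\tau\le1$, and let $v,w\in S_h$ be unit vectors. Then $T(\tau d;w,v)$ is $\tau^2$ times a sum of three integrals
$$\int a^i\{d^j,d^l\}=\int d^j\{d^l,a^i\}=(d^j,\psi),\qquad-\Delta\psi=\{d^l,a^i\},\quad\psi\in H^1_0.$$
By (1.5), $\|\psi\|+|\psi|_\infty\le CLr^2$. So (4.8) gives $T(\tau d;w,v)=o(Lr^3)=o(1)$.

By (4.4), the forms $\Theta(\tau d)$ tend to zero in norm on $S_h$, uniformly in $\tau$. By (2.1) and (2.11), the second step is defined and its error is $o(r)$. ∎

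**REMARK 4.** The limit (4.2) does not depend on $\Omega$, on the meshes, on $u^*$ or on $\|F'(u^*)^{-1}\|$. These affect only how small $h$ must be. It does depend on the second derivatives of $k$ at points far from the surface $u^*(\Omega)$, because by (3.1) any fixed point of $\mathbb R^3$ is reached by a perturbation of norm $O(L^{-1/2})$.
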